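# Optimal Error Probability of a Single Minor Component Estimator

Claude

*Autonomous unpublished manuscript*

## Abstract

A large deviation method is applied to adaptive algorithms for a single minor or principal component, including the Krasulina/Reddy (KR), LMS type PAST and Oja algorithms. The inputs are i.i.d. in a fixed dimension and have a positive continuous density with Gaussian-type tails. The target eigenvalue is simple and the initial vector is uniformly distributed.

We minimize, over all deterministic gain sequences bounded by a fixed constant, the probability that the $k$-th estimate misses the eigenvector by more than a fixed angle. The minimum is $\exp\{-(1+o(1))\sqrt{2gBk}\}$, where $g$ is the eigenvalue gap and $B$ is a barrier height. Thus no such gain sequence attains the exponential decay of the batch estimator.

For Gaussian inputs, $B$ is obtained in closed form for Oja's algorithm and for a normalized minor component algorithm. The same formula holds for the KR algorithm when the eigenvalue spread is at most $3+2\sqrt2$. When the spread exceeds an explicit bound, the KR algorithm is strictly inferior to the normalized one, although their ODE analyses coincide.

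## 1 Introduction

Pisarenko's method and MUSIC require an eigenvector belonging to the smallest eigenvalue of a covariance matrix. The Thompson/Owsley algorithm [1], the KR algorithm [2, 3] and the PAST type algorithm of Sakai and Shimizu [4] estimate it recursively. Oja's algorithm [5] is the corresponding method for the largest eigenvalue.

Sakai and Miyagi [6] used the ordinary differential equation (ODE) method [7] to compare such algorithms under decreasing and constant gains. They found the same asymptotic covariance for the KR and LMS type PAST algorithms. This covariance describes an estimate that is already near the eigenvector. It does not tell us how often the estimate is far away, or which algorithm and gain make that event least likely.

Finite sample upper bounds for particular gains are given in [8–11], and the escape from a saddle point is described by a diffusion in [12]. To our knowledge, neither the order nor the constant of the best attainable error exponent has been determined.

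Here we determine both, for bounded deterministic gains and under the assumptions of Section 2. A large gain lets the estimate climb to a wrong eigenvector, and a small gain lets it remain there. The best compromise gives an exponent proportional to $\sqrt k$. For example, take Oja's algorithm with Gaussian inputs and the best gains. The number of samples needed to reach a fixed accuracy with failure probability $p$ is

$$(1+o(1))\,\frac{\lambda_1\lambda_2}{2(\lambda_1-\lambda_2)^2}\,\log^2\frac1p\qquad(p\to0).$$

The eigenvector of the sample covariance matrix needs only $O(\log(1/p))$ samples, by Chernoff's bound.

We use the quasi-potential of Freidlin and Wentzell [13], whose theory has been applied to stochastic algorithms in [14, 15]. Our updates have only exponential tails, so single jumps must be included, as in [16]. Escape from hyperbolic points goes back to Kifer [17], and the optimization of gains resembles that of cooling schedules [18]. The main new step is a sharp lower bound on the error probability which needs no regularity of the gain sequence.

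## 2 Minor component analysis

For a unit vector $v$ and $z\in\mathbb R^n$, $n\ge2$, put $\epsilon=v^Tz$ and $\psi=z-\epsilon v$. We analyze

$$v(k)=F\big(v(k-1),\sqrt{\mu_k}\,x(k)\big),\qquad F(v,z)=\frac{mv-\sigma\epsilon\psi}{\|mv-\sigma\epsilon\psi\|}\tag{1}$$

in the following four cases.

| algorithm | update before normalization | $\sigma$ | $m$ |
|---|---|---|---|
| KR, LMS type PAST | $v-\mu(v^Tx)(x-(v^Tx)v)$ | $1$ | $1$ |
| Thompson/Owsley | $v-\mu(v^Tx)x$ | $1$ | $1-\epsilon^2$ |
| normalized | $v-\mu(v^Tx)x/(1+\mu x^Tx)$ | $1$ | $1+\psi^T\psi$ |
| Oja | $v+\mu(v^Tx)x$ | $-1$ | $1+\epsilon^2$ |

The unnormalized KR recursion in [6] is homogeneous of degree one. Its direction therefore equals the LMS type PAST estimate on every sample path. In the second case we exclude $z=\pm v$, which has probability zero. We identify $v$ with $-v$, and note that $F(\rho v,\rho z)=\rho F(v,z)$ for every rotation $\rho$.

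The following assumptions are made throughout.

**(A1)** The inputs are i.i.d. with a law $Q_0$ of density $e^{-U}$. The function $U$ is continuous, and $U(x)=J(x)+o(\|x\|^2)$ at infinity, where $J$ is continuous, positive off the origin and positively homogeneous of degree two.

This covers nondegenerate Gaussian laws, their finite mixtures, and any bounded signal in independent nondegenerate Gaussian noise. For some $A_0\ge1$ it gives

$$\|x\|^2/A_0-A_0\le U(x)\le A_0(1+\|x\|^2).\tag{2}$$

**(A2)** Let $\lambda_1\ge\dots\ge\lambda_n$ be the eigenvalues of $C=E[xx^T]$, with orthonormal eigenvectors $u_i$. The target $(\lambda,u)$ is $(\lambda_n,u_n)$ if $\sigma=1$ and $(\lambda_1,u_1)$ if $\sigma=-1$. The eigenvalue $\lambda$ is simple.

**(A3)** The gains are deterministic, and $v(0)$ is uniform on the sphere and independent of the inputs.

Let $\lambda'$ be the eigenvalue adjacent to $\lambda$, let $E'$ be its eigenspace, and put $g=|\lambda-\lambda'|$. Write $\theta(v)=\arccos|u^Tv|$, and call $\{\theta=\pi/2\}$ the equator. For fixed $\delta\in(0,\pi/2)$, the error probability is

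$$p_k=P\{\theta(v(k))>\delta\}.$$

## 3 The large deviation approach

Uniformly in $v$ and $z$,

$$F(v,z)=v+h(v,z)+O(\|z\|^4),\qquad h(v,z)=-\sigma(I-vv^T)zz^Tv.\tag{3}$$

For $\|z\|\le1/2$, the same remainder bound holds for the derivative in $v$. The associated ODE is $\dot v=f(v)=-\sigma(Cv-(v^TCv)v)$. Its flow $\Phi_t$ satisfies

$$\frac d{dt}u^Tv=\sigma(v^TCv-\lambda)\,u^Tv,\qquad \sigma(v^TCv-\lambda)\ge g\sin^2\theta(v),\qquad \tan\theta(\Phi_tv)\le e^{-gt}\tan\theta(v).\tag{4}$$

Let $Q$ range over laws with finite fourth moments and finite relative entropy $D(Q)$ with respect to $Q_0$. Put $C_Q=E_Q[xx^T]$. We allow two kinds of moves.

- A **flow** takes $v$ to $\Phi^Q_tv=e^{-\sigma tC_Q}v/\|e^{-\sigma tC_Q}v\|$ at cost $tD(Q)$. The flow with $Q=Q_0$ is free.
- A **jump** takes $v$ to $F(v,z)$ at cost $J(z)$.

Let $d(v,w)$ be the infimum of the cost of finite sequences of moves from $v$ to $w$. Define

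$$V(v)=d(u,v),\qquad V_\delta=\inf_{\theta(v)>\delta}V(v),\qquad B=\inf_{\theta(v)=\pi/2}V(v).\tag{5}$$

Lemma 1 shows that $0<V_\delta\le B<\infty$. The following theorems hold for each of the four algorithms under (A1)–(A3).

**Theorem 1** (*Optimal gain*) Fix $\bar\mu>0$, and let $p_k^*$ be the infimum of $p_k$ over $(\mu_1,\dots,\mu_k)\in[0,\bar\mu]^k$. Then

$$\lim_{k\to\infty}\frac{-\log p_k^*}{\sqrt k}=\sqrt{2gB}.\tag{6}$$

This exponent is attained by

$$\mu_j=\min\Big\{\bar\mu,\ \big[\sqrt{2gj/B}+k^{-1/8}(j-k+k^{3/4})_+\big]^{-1}\Big\},\qquad 1\le j\le k.\tag{7}$$

**Theorem 2** (*Decreasing gain*) Let $\mu_j=\gamma j^{-\alpha}$ with $\gamma>0$. If $0<\alpha<1$, then

$$-\log p_k\sim\min\Big\{\frac{V_\delta}{\gamma}k^\alpha,\ \frac{g\gamma}{1-\alpha}k^{1-\alpha}\Big\}.$$

If $\alpha=1$, then $p_k\ge k^{-g\gamma-o(1)}$.

**Theorem 3** (*Constant gain*) If $\mu_j=\mu$, both $\mu\log\limsup_kp_k$ and $\mu\log\liminf_kp_k$ tend to $-V_\delta$ as $\mu\to0$.

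We use three standard finite-time facts of the ODE method. The *duration* $t$ of a block of steps is the sum of its gains. Suppose $t\le T$, let $\mu_*$ be the largest gain, and let the block take $v$ to $v'$.

**(O1)** For inputs of law $Q$, the $C^1$ distance between the map $v\mapsto v'$ and $\Phi_t^Q$ tends to zero in probability as $\mu_*\to0$, uniformly over blocks.

**(O2)** For inputs of law $Q_0$ and $\mu_*\le 1$, we have $E\|v'-\Phi_tv\|^2\le A_T\mu_*$.

**(O3)** Suppose also that the gains are uniformly $\mu(1+o(1))$, with $\mu\to0$, $t\to T$ and $v\to v_0$. Then $(v'-\Phi_tv)/\sqrt\mu$ converges in law to $Z(T)$, where $dZ=HZ\,dt+S^{1/2}dW$ and $Z(0)=0$. Here $H=df/dv^T$ and $S=\operatorname{cov}h(v,x)$ are evaluated along $\Phi_tv_0$.

For (O1), the partial sums of $\mu_j(x(j)x(j)^T-C_Q)$ tend uniformly to zero by Doob's inequality. Also $\sum\mu_j^2\|x(j)\|^4\to0$, and $\sum\mu_j\|x(j)\|^2$ is bounded, all in probability. Since $h$ is linear in $zz^T$, summation by parts and Gronwall's inequality apply to the state and its derivative.

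Doob's and Gronwall's inequalities also give (O2). By (O2), linearization leaves a remainder of mean size $O(\sqrt\mu)$ in the scaled error. The martingale central limit theorem then gives (O3).

We also use the following entropy inequality. If $\tilde P$ has relative entropy at most $\mathcal D$ with respect to $P$, then

$$P(E)\ge\exp\{-(\mathcal D+\log2)/\tilde P(E)\}.\tag{8}$$

## 4 The error probability of minor component analysis

Below, $A$ and $c$ are positive constants which may change from line to line. They do not depend on $k$ or on the gain sequence. The tolerance $\eta>0$ is small.

### 4.1 The quasi-potential

For $\xi\perp v$, the variational formula for relative entropy gives

$$\Lambda(v,\xi):=\log Ee^{\xi^Th(v,x)}=\sup_Q\{-\sigma\xi^TC_Qv-D(Q)\}.\tag{9}$$

Exponential tilts restricted to balls suffice in the supremum. Gradients below are taken on the sphere.

For every $\tau>0$, all rotations $\rho$ close enough to $I$ satisfy

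$$J(\rho z)\le(1+\tau)J(z),\qquad D(\rho Q)\le(1+\tau)D(Q)+\tau.\tag{10}$$

The first inequality follows from homogeneity. For the second, $D(\rho Q)-D(Q)=E_Q[U(\rho x)-U(x)]$. By (A1), the integrand is $o(1)(1+\|x\|^2)$ uniformly in $x$ as $\rho\to I$. Moreover $E_Q\|x\|^2\le A(1+D(Q))$, because $\|x\|^2$ has an exponential moment under $Q_0$.

**Lemma 1** We have $d(v,w)\le A\operatorname{dist}(v,w)$, so $V$ is Lipschitz. Also $V\ge c_0\sin^2\theta$ for some $c_0>0$, and $V(w)=B$ for some $w\in E'$.

*Proof.* For a unit vector $e\perp v$, take $Q=N(0,2I-\sigma(ve^T+ev^T))$. Its entropy $D(Q)$ is uniformly bounded, and its flow takes $v$ to the direction $v+(\tanh t)e$. This proves the first claim locally, and concatenation proves it globally.

Put $\varphi_0=c_0\sin^2\theta$. For small $\xi$ we have $\Lambda(v,\xi)\le\xi^Tf(v)+A\|\xi\|^2$. Hence (3) and (4) give, for small $c_0$,

$$\Lambda(v,\nabla\varphi_0)\le-c_0g\sin^2\theta\cos^2\theta,\qquad \varphi_0(F(v,z))-\varphi_0(v)\le J(z).\tag{11}$$

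By (9), no move increases $\varphi_0$ by more than its cost. Thus $V\ge\varphi_0$.

Finally, perturb a minimizer on the equator, within the equator, so that its $E'$ component is nonzero. The free flow then converges to a point of $E'$. Continuity and compactness give the last claim. ∎

### 4.2 Upper bound

**Lemma 2** Given $\eta>0$ and $a\in(0,\pi/4)$, there are $c>0$ and a smooth $\varphi\ge0$ with $|\varphi-V|\le\eta$ such that, for all small $\mu$,

$$E\exp\frac{\varphi(F(v,\sqrt\mu x))-\varphi(v)}\mu\le\begin{cases}2&\text{for all }v,\\ e^{-c}&\text{if }a\le\theta(v)\le\pi/2-a.\end{cases}$$

*Proof.* Average $V(\rho v)/(1+\tau)$ over a smooth probability density of rotations satisfying (10), and call the result $\varphi_1$. It is smooth. No move increases $V$ by more than its cost, so equivariance, (9) and (10) give

$$\Lambda(v,\nabla\varphi_1)\le\tau,\qquad \varphi_1(F(v,z))-\varphi_1(v)\le J(z).$$

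Put $\varphi=(1-2\omega)\varphi_1+\omega\varphi_0$. Convexity of $\Lambda$, the identity $\Lambda(v,0)=0$ and (11) yield

$$\Lambda(v,\nabla\varphi)\le\tau-\omega c_0g\sin^2\theta\cos^2\theta,\qquad \varphi(F(v,z))-\varphi(v)\le(1-\omega)J(z).$$

Choose $\omega$, then $\tau$, then the support of the density small enough. Then $|\varphi-V|\le\eta$, and $\Lambda(v,\nabla\varphi)$ is at most $1/2$ everywhere and at most $-2c$ in the stated region.

The integrand in the lemma is bounded by $e^{(1-\omega)J(x)}$, which is $Q_0$-integrable. For each $x$, it converges to $e^{\nabla\varphi^Th(v,x)}$ uniformly in $v$. Dominated convergence completes the proof. ∎

Call the gains *$\mu_0$-slow* on $[i,k]$ if $0<\mu_j\le\mu_0$ and $0\le1/\mu_{j+1}-1/\mu_j\le\mu_0$ there. Put $r_i=\sum_{i<j\le k}\mu_j$.

**Lemma 3** Given $\eta,a>0$, there are $A,\mu_0$ such that, for gains $\mu_0$-slow on $[i,k]$,

$$P\{\theta(v(j))\ge a\text{ for }i\le j\le k\mid v(i)\}\le A\mu_i^{-1/2}e^{-(g-\eta)r_i}.$$

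*Proof.* Fix $q\in(0,1)$ and put $W_\mu(v)=\min\{\tan\theta(v),\mu^{-1/2}\}^q$. Consider a block of duration $t\in[T,T+\mu_0]$, $T\ge1$, which follows a step of gain $\mu$. By slowness its gains lie in $[(1-\mu_0(T+1))\mu,\mu]$. We claim that, once $\mu_0$ is small enough for the given $T$,

$$EW_\mu(v')\le A_1e^{-qgT}W_\mu(v)\qquad\text{if }\theta(v)\ge a,\tag{12}$$

with $A_1$ independent of $T$. It suffices to check this along sequences with $\mu_0\to0$ on which $v$ converges and $b=|u^Tv|/\sqrt\mu$ converges in $[0,\infty]$.

Suppose $b\to\infty$. By (O2), the event

$$\|v'-\Phi_tv\|\le\tfrac12e^{-gT}(\sin a)\,|u^Tv|$$

fails with probability $O(b^{-2})$. On this event, (4) gives $\tan\theta(v')\le3e^{-gT}\tan\theta(v)$. In every case $W_\mu(v')\le(b/\sin a)^qW_\mu(v)$. The exceptional event therefore contributes $o(W_\mu(v))$.

Suppose instead that $b$ has a finite limit, again written $b$. Then $v$ tends to the equator. There $u^TH=\sigma(v^TCv-\lambda)u^T$, with a coefficient in $[g,\lambda_1]$. Also $u^TSu=\operatorname{var}((u^Tx)(v^Tx))$ lies between positive constants. By (4) and (O3),

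$$|u^Tv'|/\sqrt\mu\ \Rightarrow\ e^G|b+sN|,$$

where $N$ is standard normal and $G\ge gT$. The number $s$ lies between positive constants independent of $T$. Since $q<1$, we have $E|b+sN|^{-q}\le A\min(1,1/b)^q$. As $\mu^{q/2}W_\mu$ is bounded and $\mu^{q/2}W_\mu(v)\to\min(1,1/b)^q$, (12) follows.

Choose $q$ near one and then $T$ large, so that $2A_1e^{-qgT}\le e^{-(g-\eta)(T+1)}$. Iterate (12) over successive blocks, with the factor 2 covering the change of $\mu$. There are at least $r_i/(T+1)-1$ complete blocks. Initially $W_\mu\le\mu_i^{-1/2}$, and $W_\mu\ge c$ on $\{\theta\ge a\}$. Markov's inequality proves the lemma. ∎

**Lemma 4** Given $\eta>0$, there are $A,\mu_0$ such that, for gains $\mu_0$-slow on $[i,k]$ and any law of $v(i)$,

$$p_k\le A\Big[e^{-(V_\delta-\eta)/\mu_k}+\mu_i^{-1/2}e^{-(g-\eta)r_i}+\sum_{t=i+1}^k\mu_t^{-1/2}e^{-(B-\eta)/\mu_t-(g-\eta)r_t}\Big].\tag{13}$$

*Proof.* Choose $a<\min(\delta,\pi/4)$ so that $V\le\eta$ on the *core* $\{\theta<a\}$ and $V\ge B-\eta$ on the *belt* $\{\theta>\pi/2-a\}$. Take $\varphi$ from Lemma 2.

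For $i\le s<t\le k$, let $E_{s,t}$ be the event that $v(s)$ is in the core and that $v(j)$ is in neither set for $s<j<t$. If $\mu_0\max\varphi\le c/2$, iteration of Lemma 2 gives

$$E\big[e^{\varphi(v(t))/\mu_t};E_{s,t}\big]\le2e^{2\eta/\mu_t}e^{-c(t-s-1)/2}.$$

Summing over $s$ and applying Markov's inequality, we obtain

$$P\big\{\textstyle\bigcup_sE_{s,t},\ v(t)\text{ in the belt}\big\}\le Ae^{-(B-4\eta)/\mu_t},$$

$$P\big\{\textstyle\bigcup_sE_{s,k},\ \theta(v(k))>\delta\big\}\le Ae^{-(V_\delta-3\eta)/\mu_k}.$$

A path with $\theta(v(k))>\delta$ is of one of three kinds.

- It never visits the core during $[i,k]$. Lemma 3 applies.
- It visits the core and avoids the belt after its last visit. The second bound applies.
- After its last visit it first enters the belt at some time $t$, and then avoids the core. The first bound, the Markov property and Lemma 3 apply.

Adding these bounds and renaming $\eta$ gives (13). ∎

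### 4.3 Lower bound

We say that a law *dominates* $c\,\mathrm{vol}$ on $O$ if it gives mass at least $c\,\mathrm{vol}(E)$ to every Borel set $E\subset O$. All gains are now at most $\bar\mu$.

**Lemma 5** For each $\phi\in(0,\pi/2)$ there are $c>0$ and $\ell(\phi)<\infty$, with $\ell(\phi)\to0$ as $\phi\to0$, for which the following holds. For $0<\mu\le\bar\mu$, the law of $F(v,\sqrt\mu x)$ dominates $ce^{-\ell(\phi)/\mu}\mathrm{vol}$ on the ball of radius $\phi$ about $v$.

*Proof.* Write $z=\epsilon v+be$, with $b>0$ and $e\perp v$ a unit vector. The update turns $v$ toward $-\sigma e$ through the angle $\vartheta(\epsilon,b)=\arg(m+\mathrm i\epsilon b)$.

For each algorithm there are $\epsilon_0,b_0>0$ with $\vartheta(\epsilon_0,b_0)>\phi$, and they can be taken to tend to zero with $\phi$. For $b$ near $b_0$, the map $\epsilon\mapsto\vartheta$ is uniformly Lipschitz on $[0,\epsilon_0]$ and covers $[0,\phi]$. The image of Lebesgue measure $b^{n-2}d\epsilon\,db\,de$ on this region therefore dominates a multiple of $\sin^{n-2}\vartheta\,d\vartheta\,de$ on the ball. By (2), the density of $\sqrt\mu x$ is at least $ce^{-A_0\|z\|^2/\mu}$, which gives the claim. ∎

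Steps of zero gain do nothing and are ignored. Put $t_j=\mu_1+\dots+\mu_j$, and say that step $j$ *occupies* $(t_{j-1},t_j]$. Let $\mu(t)$ be the gain of the step occupying $t$. Then

$$\int_0^{t_k}\frac{dt}{\mu(t)}\le k.\tag{14}$$

**Lemma 6** Given $w$ and $\eta>0$, there are a neighborhood $O$ of $w$, constants $T,c,\mu_0>0$, and a measure $\nu$ on $[0,T]$ of mass at most $V(w)+\eta$, with the following property. Suppose $[s,s+T]\subset(0,t_k]$ and $\mu(t)\le\mu_0$ on this interval. Then, whatever the earlier state, the law after the step occupying $s+T$ dominates

$$c\exp\Big\{-\int\frac{\nu(d\tau)}{\mu(s+\tau)}\Big\}\mathrm{vol}\quad\text{on }O.$$

*Proof.* Choose $\phi$ with $\ell(\phi)\le\eta$, and let $O$ be the ball of radius $\phi/2$ about $w$. By Lemma 5, the step occupying $s$ puts the state outside a fixed neighborhood of the equator with probability at least $ce^{-\eta/\mu(s)}$.

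Take moves from $u$ to $w$ of total cost at most $V(w)+\eta$. Insert a long free flow before them and a short free flow after each. By continuity, this plan takes every point outside that neighborhood to within $\phi/4$ of $w$. Let $T$ be its duration. Its jumps occur at distinct interior times.

Start the plan at $s$ and change the inputs as follows. A step contained in a flow interval receives the law $Q$ of that flow. A step $j$ occupying the time of a jump $z$ receives $N(z/\sqrt{\mu_j},I)$. All other steps, and those occupying $s$ and $s+T$, are unchanged.

By (A1), a jump step has relative entropy $(J(z)+o(1))/\mu_j$. A flow interval contains at most $\int dt/\mu(t)$ steps, the integral being over that interval. For small $\mu_0$, the total relative entropy is therefore at most $\int\nu_0(d\tau)/\mu(s+\tau)$. Here $\nu_0$ has density $D(Q)$ on each flow, an atom at each jump, and mass at most $V(w)+2\eta$.

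By (O1) and continuity of $F$, the changed process is in $O$ just before the last step with probability at least $1-\eta$. The boundedly many steps which straddle two intervals move the state by $o(1)$.

Apply (8), and then Lemma 5 to the last step. This proves the claim with $\nu$ equal to $\nu_0/(1-\eta)$ plus atoms of mass $\eta$ at $0$ and $T$. Finally rename $\eta$. ∎

**Lemma 7** Let $O$ be a neighborhood of a point $w\in E'$, and let $\eta>0$. There are $c,\mu_0>0$ such that, if all gains after step $j$ are at most $\mu_0$,

$$\int_OP\{\theta(v(k))>\delta\mid v(j)=v\}\,d\mathrm{vol}(v)\ge ce^{-(g+\eta)r_j}.$$

*Proof.* Near $E'$, write $v\propto e+y'+yu$, where $e\in E'$ is a unit vector and $y'\perp E'\oplus\mathbb Ru$. The flow $\Phi_t$ fixes $e$, contracts $y'$ strictly, and multiplies $y$ by $e^{gt}$.

Let $X_a=\{|y|\le a,\ \|y'\|\le a\}$. Choose $a$ so small that $\theta>\delta$ on $X_{3e^ga}$, and that $O$ contains all points of $X_a$ with $e$ near $w$.

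Split the remaining steps into full blocks of duration in $[1,2]$ and a final block of duration less than one. Call a block good if its map is within $\tau$ of the flow in $C^1$. By (O1) and independence, all blocks are good with probability at least $(1-\tau)^{r_j+1}$ when $\mu_0$ is small.

For small $\tau$, a good full block of duration $t$ has three properties.

1. It maps $X_a$ into $\{\|y'\|\le a\}$.
2. It maps the faces $y=\pm a$ into $\{\pm y>a\}$.
3. It is $e^{(g+\eta/2)t}$-Lipschitz on $X_{2a}$ in the product metric.

By the first two properties, the image of a curve in $X_a$ joining the two faces contains another such curve. Hence every segment $\{e,y'\text{ fixed},\ |y|\le a\}$ in $X_a$ contains a point which is in $X_a$ after every full block.

By the third property, all points of the segment within $ae^{-(g+\eta/2)r_j}$ of this point remain in $X_{2a}$. The final block takes them into $X_{3e^ga}$. Integrate over $e$ and $y'$, and choose $\tau$ with $1-\tau\ge e^{-\eta/2}$. ∎

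The last lemma deals with gains that are not small.

**Lemma 8** Given $\mu_0,\tau>0$, there is $c>0$ with the following property. If $i<j$ and $\mu_i,\mu_j\in[\mu_0,\bar\mu]$, the law of $v(j)$ dominates $ce^{-\tau(j-i)}\mathrm{vol}$ everywhere.

*Proof.* Condition on $v(i-1)$. By Lemma 5, the law of $v(i)$ dominates $c\,\mathrm{vol}$ on the ball of radius $\pi/3$ about it. Let $Y$ be the state at time $j-1$ obtained when $v(i)$ is uniform on the concentric ball of radius $\pi/6$.

Let $\rho$ be uniform on a neighborhood of $I$ in $SO(n)$. By (10), we may take it so small that $\rho$ moves points by less than $\pi/6$ and $D(\rho Q_0)\le\tau/2$. For unit $y$, the vector $\rho y$ has a uniformly bounded density. So there is $b>0$ with $P\{|w^T\rho y|\ge b\}\ge1/2$ for all unit $w,y$. For each $w$ we can therefore fix $\rho$ with $P\{|w^T\rho Y|\ge b\}\ge1/2$.

By equivariance, $\rho Y$ is the state obtained from the rotated small ball with inputs of law $\rho Q_0$. That ball lies in the larger one. Thus (8) gives

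$$P\{|w^Tv(j-1)|\ge b\}\ge ce^{-\tau(j-i)}\qquad\text{for every }w.$$

By Lemma 5, the transition law of step $j$ from $v$ dominates $c\,1\{|w^Tv|\ge b\}\,d\mathrm{vol}(w)$. Integration over $v$ completes the proof. ∎

### 4.4 Proofs of the theorems

*Proof of Theorem 1.* Consider the gains (7), and put $\gamma=\sqrt{B/(2g)}$. They are $\mu_0$-slow on $[i,k]$ for a fixed large $i$ and all large $k$. Uniformly for $i\le t\le k$,

$$1/\mu_t\ge\sqrt t/\gamma,\qquad r_t\ge2\gamma(\sqrt k-\sqrt t)-o(\sqrt k),\qquad 1/\mu_k\ge k^{5/8}.$$

Since $B/\gamma=2g\gamma=\sqrt{2gB}$, Lemma 4 gives $p_k\le\exp\{-(1-o(1))\sqrt{2gBk}\}$.

For the converse, take $w\in E'$ with $V(w)=B$. Take $O,T,\nu$ from Lemma 6, and let $\mu_0<\bar\mu$ be small enough for Lemmas 6 and 7. Put $L=\sqrt{2Bk/g}$, so that $gL=\sqrt{2gBk}$. The *window* is the set of steps meeting the last $L+T+1$ units of time.

*Small gains.* Suppose all gains in the window are at most $\mu_0$. If $t_k\le L+T+1$, Lemma 7 with $j=0$ gives $-\log p_k\le(g+\eta)L+A$.

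Otherwise take any $r\in[0,L]$. Apply Lemma 6 with $s=t_k-r-T$, and then Lemma 7. This gives

$$-\log p_k\le A+\int\frac{\nu(d\tau)}{\mu(t_k-r-T+\tau)}+(g+\eta)r.$$

Average over $r\in[0,L]$ and use (14):

$$-\log p_k\le A+\frac{(B+\eta)k}{L}+\frac{(g+\eta)L}{2}.\tag{15}$$

In both cases, $-\log p_k\le\sqrt{2gBk}+O(\eta\sqrt k)+A$.

*Arbitrary gains.* Call a step large if $\mu_j>\mu_0$, and put $\mu'=\mu_0/A_0^2$. By (2), there is $A_2>0$ such that, for every large step, the density of $\sqrt{\mu_j}x$ is at least $e^{-A_2}$ times that of $\sqrt{\mu'}x$. A large gain may therefore be replaced by $\mu'$ at the loss of a factor $e^{-A_2}$ in a lower bound for $p_k$.

Define the window using the gains so replaced, and put $M=\lceil\eta\sqrt k/A_2\rceil$. If the window has at most $M$ large steps, replace them and apply the preceding case. The additional loss in the exponent is at most $\eta\sqrt k+A_2$.

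Otherwise, two of the last $M+1$ large steps, say $i<j$, satisfy $j-i\le k/M\le A_2\sqrt k/\eta$. Lemma 8 with $\tau=\eta^2/A_2$ shows that the law of $v(j)$ dominates $ce^{-\eta\sqrt k}\mathrm{vol}$. Replace the large steps after $j$, of which there are at most $M$. The remaining duration is at most $L+T+1$, so Lemma 7 gives

$$-\log p_k\le2\eta\sqrt k+(g+\eta)L+A.$$

All these bounds are uniform in the gain sequence. Letting $k\to\infty$ and then $\eta\to0$ proves (6). ∎

*Proof of Theorem 2.* Lemma 8 at two fixed late steps, followed by Lemma 7, gives $-\log p_k\le(g+o(1))\sum_{j\le k}\mu_j$. This includes the claim for $\alpha=1$.

Let $\alpha<1$. The gains in the last $T$ units of time are then $\mu_k(1+o(1))$. Lemma 6, with $s+T=t_k$ and any $w$ satisfying $\theta(w)>\delta$, gives $-\log p_k\le(V_\delta+o(1))/\mu_k$.

For the opposite bound, use (13) with a fixed large $i$. The exponent $(B-\eta)/\mu_t+(g-\eta)r_t$ decreases in $t$ if $\alpha<1/2$ and increases if $\alpha>1/2$. If $\alpha=1/2$, it is affine in $\sqrt t$ up to a bounded error. Its minimum is thus attained at an endpoint, up to a bounded error. Since $B\ge V_\delta$, the result follows. ∎

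*Proof of Theorem 3.* The lower bound follows from Lemma 6. In (13), the second term vanishes as $k\to\infty$, and the sum is at most $A\mu^{-3/2}e^{-(B-\eta)/\mu}$. ∎

### 4.5 Gaussian inputs

Let $x\sim N(0,C)$, and put $K=C^{-1}$ and $\kappa=\lambda_1/\lambda_n$. Then $J(z)=z^TKz/2$. We compare $V$ with

$$V^0(v)=\sigma\Big(\frac1\lambda-v^TKv\Big)=\sum_i\Big|\frac1\lambda-\frac1{\lambda_i}\Big|(u_i^Tv)^2.\tag{16}$$

*Flows.* Put $R=I-2vv^T$ and $\xi=\nabla V^0=-2\sigma(Kv-(v^TKv)v)$. Multiplication gives $K+\sigma(\xi v^T+v\xi^T)=RKR$. The Gaussian integral in (9) is therefore

$$\Lambda(v,\nabla V^0)=-\tfrac12\log\det(CRKR)=0.$$

So no flow increases $V^0$ by more than its cost.

On the other hand, the law $Q=N(0,RCR)$ produces the velocity $-f(v)$, and

$$D(Q)=2\big[(v^TKv)(v^TCv)-1\big]=-f(v)^T\nabla V^0.$$

Approximate this choice by piecewise constant laws, and correct the endpoint by Lemma 1. This gives

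$$d(\Phi_tv,v)\le V^0(v)-V^0(\Phi_tv).\tag{17}$$

Letting $t\to\infty$ shows $V\le V^0$ off the equator, and hence everywhere by continuity.

It follows that $V=V^0$ exactly when no jump increases $V^0$ by more than its cost. Indeed, if there is no such jump, then $V\ge V^0$. If there is one, from $v$ to $v'$, then $V(v')\le V^0(v)+J(z)<V^0(v')$.

*Jumps.* For $v'=F(v,z)$,

$$J(z)-V^0(v')+V^0(v)=\operatorname{tr}(KG),\qquad G=\tfrac12zz^T+\sigma(v'v'^T-vv^T).$$

Write $z=\epsilon v+be$, and put $s^2=\epsilon^2b^2/(m^2+\epsilon^2b^2)$, the squared sine of the turning angle. The matrix $G$ is supported on the plane of $v$ and $e$, where

$$\operatorname{tr}G=\frac{\epsilon^2+b^2}2,\qquad \det G=s^2\Big[\frac\sigma2(\epsilon^2-b^2)+m-1\Big].\tag{18}$$

For the normalized and Oja algorithms, $\det G=s^2\|z\|^2/2\ge0$. Thus $G$ is nonnegative definite, and $\operatorname{tr}(KG)\ge0$ for every $C$.

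If $\det G<0$, let $\chi>1$ be the ratio of the positive eigenvalue to the modulus of the negative one. Then $\operatorname{tr}(KG)\ge0$ for all simultaneous rotations of $(v,z)$ exactly when $\chi\ge\kappa$. Also

$$-\det G/(\operatorname{tr}G)^2=\chi/(\chi-1)^2,$$

which decreases in $\chi$.

For the KR algorithm, $(\epsilon^2+b^2)^2\ge4|\epsilon b|\,|b^2-\epsilon^2|$ gives

$$\frac{-\det G}{(\operatorname{tr}G)^2}=\frac{2s^2(b^2-\epsilon^2)}{(\epsilon^2+b^2)^2}\le\frac{|\epsilon b|}{2(1+\epsilon^2b^2)}\le\frac14.$$

Equality holds when $\epsilon b=1$ and $b^2-\epsilon^2=2$. The least value of $\chi$ is therefore $3+2\sqrt2$.

For the Thompson/Owsley algorithm, the same quotient is $2s^2/\|z\|^2$. The unnormalized step has length at most $\|z\|^2$, so $|s|\le\min(1,\|z\|^2)\le\|z\|$. The supremum of the quotient is 2, approached at $\epsilon=1$, $b\to0$. The infimum of $\chi$ is therefore 2.

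*Large spread.* For these last two algorithms, jump from $u_n$ with $z=\kappa^{-1/6}u_n+\kappa^{1/3}u_1$. The cost is $\kappa^{-1/3}/\lambda_n$, and the new state has $\cos^2\theta\le\kappa^{-1/3}$. By (17), the reversed flow approaches $u_1$ at an additional cost of at most $\kappa^{-1/3}/\lambda_n$.

Together with Theorem 1, these calculations prove the following results for zero-mean Gaussian inputs.

**Result 1** The identity $V=V^0$ holds on the whole sphere if and only if $\kappa\le\kappa_*$, where

$$\kappa_*=\begin{cases}\infty&\text{normalized and Oja},\\ 3+2\sqrt2&\text{KR and LMS type PAST},\\ 2&\text{Thompson/Owsley}.\end{cases}$$

In that case $B=g/(\lambda\lambda')$ and $V_\delta=B\sin^2\delta$.

**Result 2** If $\kappa\le\kappa_*$, then

$$p_k^*=\exp\Big\{-(1+o(1))\,\frac{|\lambda-\lambda'|}{\sqrt{\lambda\lambda'}}\sqrt{2k}\Big\}.$$

Apart from the cap $\bar\mu$ and the last $k^{3/4}$ steps, the gain (7) is $\mu_j=1/\sqrt{2\lambda\lambda'j}$.

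**Result 3** For the KR, LMS type PAST and Thompson/Owsley algorithms, $B\le2/(\lambda_n\kappa^{1/3})$. Their optimal exponent is strictly smaller than that of the normalized algorithm whenever $\kappa>(2\lambda_{n-1}/g)^3$.

## 5 Numerical comparison

We evaluate the formulas for Gaussian inputs with the covariance $C=\operatorname{diag}(0.9,0.8,\dots,0.1,0.01)$ used in [6]. Here $g=0.09$ and $\kappa=90$. The entries of Table 1 are theoretical values, not simulations.

| algorithm | $B$ | $\sqrt{2gB}$ |
|---|---|---|
| normalized | $90$ | $4.02$ |
| KR, LMS type PAST | $\le44.7$ | $\le2.84$ |
| Thompson/Owsley | $\le44.7$ | $\le2.84$ |

Table 1: barrier heights and optimal error exponents.

These algorithms share the function $h$ in (3), so the ODE method gives them the same covariance. By Theorem 1, however, the sample size for failure probability $p\to0$ is asymptotic to $\log^2(1/p)/(2gB)$. Even with optimal gains, the algorithms in the last two rows need asymptotically more than twice as many samples as the normalized one.

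## 6 Conclusions

Under (A1)–(A3), the least error probability attainable with bounded deterministic gains is $\exp\{-(1+o(1))\sqrt{2gBk}\}$. The exponent does not depend on the fixed accuracy $\delta$ or on the gain bound $\bar\mu$. With the usual gain $\gamma/k$, the error probability decays at most polynomially. The barrier $B$ also separates algorithms which the ODE method cannot distinguish.

The results concern the last iterate, with the dimension and input law fixed. They do not cover dependent inputs, averaged or combined estimates, or data-dependent gains such as that of the RLS type PAST algorithm.

## References

[1] N. L. Owsley, "Adaptive data orthogonalization," Proc. ICASSP, pp. 109–112, 1978.

[2] T. P. Krasulina, "The method of stochastic approximation for the determination of the least eigenvalue of a symmetrical matrix," USSR Comput. Math. Math. Phys., vol. 9, 1969.

[3] V. U. Reddy, B. Egardt, and T. Kailath, "Least squares type algorithm for adaptive implementation of Pisarenko's harmonic retrieval method," IEEE Trans. ASSP, vol. 30, pp. 399–405, 1982.

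[4] H. Sakai and K. Shimizu, "A new adaptive algorithm for minor component analysis," Signal Processing, vol. 71, 1998.

[5] E. Oja and J. Karhunen, "On stochastic approximation of the eigenvectors and eigenvalues of the expectation of a random matrix," J. Math. Anal. Appl., vol. 106, 1985.

[6] H. Sakai and S. Miyagi, "Asymptotic distribution of a single minor component estimator."

[7] A. Benveniste, M. Métivier, and P. Priouret, *Adaptive Algorithms and Stochastic Approximations*, Springer, 1990.

[8] A. Balsubramani, S. Dasgupta, and Y. Freund, "The fast convergence of incremental PCA," arXiv:1501.03796.

[9] P. Jain, C. Jin, S. M. Kakade, P. Netrapalli, and A. Sidford, "Streaming PCA: matching matrix Bernstein and near-optimal finite sample guarantees for Oja's algorithm," arXiv:1602.06929.

[10] D. Huang, J. Niles-Weed, and R. Ward, "Streaming k-PCA: efficient guarantees for Oja's algorithm, beyond rank-one updates," arXiv:2102.03646.

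[11] A. Gu, S. Kumar, K. Tian, and C. Yang, "Gap-free streaming PCA beyond rank-one updates: near-optimal rates and applications to differential privacy," arXiv:2609.26508.

[12] C. J. Li, M. Wang, H. Liu, and T. Zhang, "Diffusion approximations for online principal component estimation and global convergence," arXiv:1808.09645.

[13] M. I. Freidlin and A. D. Wentzell, *Random Perturbations of Dynamical Systems*, Springer, 1984.

[14] P. Dupuis and H. J. Kushner, "Stochastic approximation and large deviations: upper bounds and w.p.1 convergence," SIAM J. Control Optim., vol. 27, 1989.

[15] W. Azizian, F. Iutzeler, J. Malick, and P. Mertikopoulos, "What is the long-run distribution of stochastic gradient descent? A large deviations analysis," Proc. ICML, 2024.

[16] J. Lynch and J. Sethuraman, "Large deviations for processes with independent increments," Ann. Probab., vol. 15, 1987.

[17] Y. Kifer, "The exit problem for small random perturbations of dynamical systems with a hyperbolic fixed point," Israel J. Math., vol. 40, 1981.

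[18] O. Catoni, "Rough large deviation estimates for simulated annealing: application to exponential schedules," Ann. Probab., vol. 20, 1992.
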